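# The Legendre transformation of the deformed Gaussian geometries and the inverse spectral problem for Loewner kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dual geometries of Yoshizawa and Tanabe, the mean of a Gaussian distribution enters the dual chart through a Loewner matrix of the function $x^p$. We show that this term defines a spectral transform which can be inverted in infinite dimensions. Let $g$ be a nonconstant operator monotone function on $(0,\infty)$ without terms $bx$ and $-a/x$. To a finite measure $\nu$ on $(0,\infty)$ we assign the spectral measure $\sigma$, at the constant function, of the operator with kernel $(g(x)-g(y))/(x-y)$ in $L^2(\nu)$. This map is injective on the measures with $\int xg'(x)\,d\nu<\infty$ if and only if $g$ satisfies a condition of Müntz type. Its range contains every finite measure of bounded support on $(0,\infty)$ if and only if $g'(0+)=\infty$. For $\log x$ and for $x^p$, $0<p\le 1/2$, it is a homeomorphism of the space of all finite measures. The case $p=1/2$ is due to Pushnitski and Treil and concerns positive Hankel operators. For every $0<p<1$, the measures with finite $p$-th moment correspond bijectively to the measures whose Stieltjes transform belongs to $L^{1/(1-p)}(0,\infty)$.

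*AMS 2020 Mathematics Subject Classification.* 47B34, 47A63, 47B35, 15A29, 53B12.

*Key words and phrases.* Legendre transformation, $(\beta,\gamma)$-divergence, operator monotone function, Loewner kernel, inverse spectral problem, Hankel operator.

## §1. Introduction

In Amari's theory [1], a dually flat manifold has two affine charts, joined by the Legendre transformation of a convex potential. Yoshizawa-Tanabe [14] constructed a 2-parameter class of such geometries on the Gaussian distributions $N(\mu,\Sigma)$. They used the charts $(\theta,\Theta)=(\Sigma^{-(\beta+1)/2}\mu,(2\Sigma)^{-\gamma})$, in which the cumulant function is convex by a theorem of Lieb [10]. For $0<\beta<\gamma$ and $p=\beta/\gamma$, they expressed the dual chart $(\eta,H)$ by a Dunford-Taylor integral. In an orthonormal eigenbasis of $\Theta$, with eigenvalues $x_i$, their formula becomes

$$
\eta=2^{-\beta}\Theta^{-p}\theta,\qquad
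-H_{ij}=\frac{\delta_{ij}}{2\gamma x_i}+2^{\beta-1}\,\eta_i\eta_j\,\frac{x_i^p-x_j^p}{x_i-x_j}. \tag{1}
$$

The first term of $H$ is already present for zero means. The second, a weighted Loewner matrix, carries the interaction between mean and covariance.

We ask whether $\eta$ and this second term alone determine $\Theta$, which values the term can take, and what remains true in infinite dimensions. Up to orthogonal equivalence, a matrix $\Theta$ with a cyclic vector $\eta$ is the same thing as the measure $\sum\eta_i^2\delta_{x_i}$. These questions therefore form an inverse spectral problem, and we pose it for general operator monotone functions.

Let $\mathfrak G$ be the class of functions

$$
g(x)=g(1)+\int\Big(\frac1{1+s}-\frac1{x+s}\Big)\,d\rho(s),\qquad x>0,
$$

where $\rho\neq0$ is a positive measure on $(0,\infty)$ with $\int(1+s)^{-2}d\rho<\infty$. By Loewner's theorem [3], every operator monotone function on $(0,\infty)$ is the sum of $bx-a/x$, with $a,b\ge0$, and a constant or a member of $\mathfrak G$. The *Loewner kernel* of $g$ is

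$$
g[x,y]\equiv\frac{g(x)-g(y)}{x-y}=\int\frac{d\rho(s)}{(x+s)(y+s)},\qquad g[x,x]=g'(x). \tag{2}
$$

For $0<p<1$, the functions $x^p$ and $-x^{-p}$ have $d\rho=\pi^{-1}\sin(\pi p)\,s^{\pm p}ds$. The function $\log x$ has $d\rho=ds$.

For a finite measure $\nu$ on $(0,\infty)$, the kernel (2) defines a positive, possibly unbounded, operator $K_\nu$ in $L^2(\nu)$. Let $\Omega_g(\nu)$ be its spectral measure at the constant function $\mathbf 1$. We call

$$
E(\nu)\equiv\int xg'(x)\,d\nu(x)
$$

the *energy* of $\nu$. In the setting of (1) it equals $p2^{-\beta}\mu^T\Sigma^{-1}\mu$, so it is a multiple of the interaction term in the potentials of [14]. Three conditions on $g$ will occur.

- **(U)** $\sum_{s\in\operatorname{supp}\rho}\sqrt s/(1+s)=\infty$. This is automatic if $\operatorname{supp}\rho$ has an accumulation point in $(0,\infty)$.
- **(S)** $g'(0+)=\infty$.
- **(R)** On some interval $(0,\delta)$, $\rho$ has a density lying between two positive multiples of $s^q$, where $-1<q<1$.

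Condition (R) implies the other two.

We prove that (U) is necessary and sufficient for $\Omega_g$ to be injective on the measures of finite energy, and that (S) is necessary and sufficient for all spectral measures of bounded support to occur. Under (R), every finite measure occurs. For $g=x^p$ we describe the image of the finite energy class exactly. For $p\le1/2$ we also prove uniqueness without any energy condition. For $1/2<p<1$, uniqueness at infinite energy is left open.

The closest earlier results concern $p=1/2$. The kernel is then $1/(\sqrt x+\sqrt y)$, and $K_\nu$ is a model of a positive Hankel operator. Inverse spectral problems for Hankel operators were solved by Megretskii-Peller-Treil [11], Gérard-Grellier [5], Gérard-Pushnitski [6] and Gérard-Pushnitski-Treil [7]. Pushnitski-Treil [12, 13] proved that, in the variable $\sqrt x$, the map $\Omega_{\sqrt x}$ is a continuous involution of the finite measures. Our formulation of the spectral map follows theirs. Loewner's representation was also used by Blower [2] to factorize integrable kernels. We know of no earlier inverse spectral theorem for general Loewner kernels.

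The proof in [12] rests on the Lyapunov equation $\Theta^{1/2}K+K\Theta^{1/2}=\eta\eta^T$, which is linear in the unknown $\Theta^{1/2}$. For general $g$ such an equation is not available. We use instead the fact that $K$ is the gradient of a concave function of $\Theta$. Uniqueness follows from the vanishing of a symmetrized divergence. Existence follows from the Legendre transformation (1), by letting the coefficient of its first term tend to zero.

In Section 2, we treat matrices and determine the dual domain of [14]. In Section 3, we define $K_\nu$ and compare $\nu$ with its spectral measure. In Section 4, we prove the uniqueness theorems. In Section 5, we prove existence and the main theorem, and apply the results to the Airy and sine kernels.

All vector spaces are real. Our notation is as follows.

$\mathfrak S_n^+$ ($\mathfrak S_n^-$): Positive (negative) definite matrices of order $n$

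$\mathfrak M$: Nonzero finite positive Borel measures on $(0,\infty)$, with the topology of convergence against bounded continuous functions

$C_c$: Continuous functions with compact support in $(0,\infty)$

$B[f]$: The value $\|B^{1/2}f\|^2$ for a positive self-adjoint operator $B$, taken as $+\infty$ outside the form domain

## §2. The Legendre Transformation and Loewner Matrices

Throughout the paper $g\in\mathfrak G$. By (2), $g'$ decreases strictly to zero, and $x^2g'(x)$ increases.

**Definition 2.1.** For $\eta\in R^n$ and $\Theta\in\mathfrak S_n^+$ we put

$$
K(\eta,\Theta)\equiv\int(\Theta+s)^{-1}\eta\eta^T(\Theta+s)^{-1}d\rho(s). \tag{3}
$$

In an eigenbasis of $\Theta$, its entries are $\eta_i\eta_j\,g[x_i,x_j]$.

**Proposition 2.1.** *Let $c>0$, $\eta\in R^n$ and $A\in\mathfrak S_n^+$. There is a unique $\Theta\in\mathfrak S_n^+$ such that*

$$
A=K(\eta,\Theta)+c\,\Theta^{-1}. \tag{4}
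$$

*Proof.* Consider
$$
J(\Theta)=\eta^Tg(\Theta)\eta-Tr(A\Theta)+c\log\det\Theta .
$$
Each function $\eta^T(\Theta+s)^{-1}\eta$ is convex in $\Theta$, so $J$ is strictly concave. For every $\varepsilon>0$ we have $g(x)\le C_\varepsilon+\varepsilon x$. Hence $J\le C+\sum_i(c\log x_i-\varepsilon'x_i)$ for some $\varepsilon'>0$, where the $x_i$ are the eigenvalues of $\Theta$. It follows that $J$ attains its maximum in $\mathfrak S_n^+$ and has no other critical point. Its gradient for the trace form is $K(\eta,\Theta)-A+c\Theta^{-1}$. □

**Corollary 2.2.** *For $0<\beta<\gamma$, the Legendre transformation of [14] maps $R^n\times\mathfrak S_n^+$ bijectively onto the whole of $R^n\times\mathfrak S_n^-$.*

*Proof.* The integral in [14, (21)] is (3) for the function $-x^{-p}$ and the vector $\theta=2^\beta\Theta^p\eta$. The Loewner kernel of $-x^{-p}$ is $(xy)^{-p}$ times that of $x^p$, and this gives (1). By Proposition 2.1, each $(\eta,H)$ determines exactly one $\Theta$, and then exactly one $\theta$. □

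We now remove the term $c\Theta^{-1}$. As in interior point methods, we follow the solution of (4) while $c\to0$.

**Proposition 2.3.** *Assume* (S). *If $\eta$ is a cyclic vector of $A\in\mathfrak S_n^+$, then $A=K(\eta,\Theta)$ for some $\Theta\in\mathfrak S_n^+$, and $\eta$ is cyclic for $\Theta$.*

*Proof.* For $0<c\le1$, let $x_i^c$ and $e_i^c$ be the eigenvalues and orthonormal eigenvectors of the solution of (4). Put $w_i^c(s)=\eta^Te_i^c/(x_i^c+s)$. Then

$$
(e_i^c)^TAe_j^c=\langle w_i^c,w_j^c\rangle_{L^2(\rho)}+\frac{c\,\delta_{ij}}{x_i^c},
\qquad \|w_i^c\|^2=(\eta^Te_i^c)^2g'(x_i^c)\le\|A\|. \tag{5}
$$

In particular $|\eta|^2g'(x_i^c)+1/x_i^c$ is at least the smallest eigenvalue of $A$, so the $x_i^c$ are bounded. Along a sequence $c\to0$ we may assume that $x_i^c\to x_i\ge0$ and $e_i^c\to e_i$.

Suppose $x_i=0$. By (5) and (S), $\eta^Te_i=0$. The functions $w_i^c$ are bounded in $L^2(\rho)$ and tend to zero pointwise, hence weakly. If $x_j>0$, then $w_j^c$ converges in norm, and so $e_i^TAe_j=0$. Thus the span of the $e_i$ with $x_i=0$ is invariant under $A$ and orthogonal to $\eta$. Since $\eta$ is cyclic, this span is zero.

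The limit matrix $\Theta$ is therefore positive definite, and $A=K(\eta,\Theta)$. By (3), the range of $A$ lies in the cyclic subspace of $\eta$ for $\Theta$. As $A$ is invertible, this subspace is $R^n$. □

## §3. Loewner Operators and Their Weyl Functions

**Definition 3.1.** For $\nu\in\mathfrak M$ and $f\in L^2(\nu)$ put
$$
(Tf)(s)\equiv\int\frac{f(x)}{x+s}\,d\nu(x),\qquad s>0 .
$$
We regard $T=T_\nu$ as an operator from $L^2(\nu)$ to $L^2(\rho)$, defined on all $f$ with $Tf\in L^2(\rho)$. The *Loewner operator* is $K_\nu\equiv T^*T$. Its spectral measure at $\mathbf 1$ is $\sigma=\Omega_g(\nu)$, and its *Weyl function* is
$$
M(h)\equiv\langle\mathbf 1,(K_\nu+h)^{-1}\mathbf 1\rangle=\int\frac{d\sigma(\lambda)}{\lambda+h},\qquad h>0 .
$$

The operator $T$ is closed, because convergence of $f$ in $L^2(\nu)$ implies pointwise convergence of $Tf$. Moreover,

$$
\|Tf\|^2\le g'(t)\,\|f\|_{L^1(\nu)}^2\qquad\text{if } f=0\text{ on }(0,t). \tag{6}
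$$

Hence $T$ is densely defined and $K_\nu$ is self-adjoint. For $f\in C_c$ we have
$$
\|Tf\|^2=\iint g[x,y]f(x)f(y)\,d\nu(x)\,d\nu(y).
$$
For finitely supported $\nu$, the operator $K_\nu$ is the matrix (3). The measure $\sigma$ lives on $[0,\infty)$ and has the same total mass as $\nu$.

Let $\mathcal A$ be the space of all $a\in L^2(\rho)$ with $\int|a(s)|s^{-1}d\rho<\infty$. For $a\in\mathcal A$, the function
$$
\hat a(x)\equiv\int\frac{a(s)}{x+s}\,d\rho(s)
$$
is bounded and continuous, and it does not depend on $\nu$.

**Lemma 3.1.** *We have $T^*a=\hat a$ for $a\in\mathcal A$, and*

$$
M(h)=\sup_{f\in\operatorname{dom}T}\big(2\langle f,\mathbf 1\rangle-\|Tf\|^2-h\|f\|^2\big)
=\inf_{a\in\mathcal A}\big(\|a\|^2+h^{-1}\|\mathbf 1-\hat a\|^2\big). \tag{7}
$$

*Proof.* By Fubini's theorem, $\langle f,\hat a\rangle=\int a\,Tf\,d\rho$ for all $f\in L^2(\nu)$. The space $\mathcal A$ contains all compactly supported elements of $L^2(\rho)$. Hence the adjoint of $a\mapsto\hat a$ is $T$, and its closure is $T^*$.

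The first equality in (7) follows by completing the square. For $a\in\operatorname{dom}T^*$ and $f\in\operatorname{dom}T$,
$$
2\langle f,\mathbf 1\rangle=2\langle Tf,a\rangle+2\langle f,\mathbf 1-T^*a\rangle
\le\|Tf\|^2+h\|f\|^2+\|a\|^2+h^{-1}\|\mathbf 1-T^*a\|^2 .
$$
Equality holds for $f=(K_\nu+h)^{-1}\mathbf 1$ and $a=Tf$. Since $\mathcal A$ is a core for $T^*$, the second equality follows. □

For $t>0$ we introduce a probability measure and a test function:

$$
d\pi_t(s)=\frac{d\rho(s)}{g'(t)(s+t)^2},\qquad a_t(s)=\frac{s}{g'(t)(s+t)^2}. \tag{8}
$$

Then $a_t\in\mathcal A$ and $\|a_t\|^2\le1/g'(t)$. The function $\hat a_t(x)=\int s(x+s)^{-1}d\pi_t(s)$ is positive and decreasing, with $\hat a_t(0+)=1$.

The next estimates play the part of Kac's estimates for the Weyl function of a string; compare [9].

**Lemma 3.2.** *Let $\nu\in\mathfrak M$ have total mass $m$, and let $t,h,L,\varepsilon>0$.*

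(i) *If $g'(t)M(h)\le\frac12$, then $\nu((t,\infty))\le2hM(h)$.*

(ii) *$\hat a_t(\varepsilon)\,\nu((0,\varepsilon])\le\big(mL/g'(t)\big)^{1/2}+\big(m\,\sigma((L,\infty))\big)^{1/2}$.*

*Proof.* (i) Let $f$ be the indicator function of $(t,\infty)$, and let $\tau=\nu((t,\infty))$. By the Cauchy-Schwarz inequality and (6),
$$
\tau^2=\langle f,\mathbf 1\rangle^2\le M(h)\big(\|Tf\|^2+h\|f\|^2\big)\le M(h)\big(g'(t)\tau^2+h\tau\big).
$$
The assertion follows.

(ii) Let $P$ be the spectral projection of $K_\nu$ for $[0,L]$. The left side is at most
$$
\langle\hat a_t,\mathbf 1\rangle=\langle a_t,TP\mathbf 1\rangle+\langle\hat a_t,(I-P)\mathbf 1\rangle .
$$
Now use $\|TP\mathbf 1\|^2\le mL$, $\|\hat a_t\|^2\le m$ and $\|(I-P)\mathbf 1\|^2=\sigma((L,\infty))$. □

**Corollary 3.3.** *Assume* (S). *If $\Omega_g(\nu_k)$ is a convergent sequence in $\mathfrak M$, then $\nu_k$ has a subsequence converging in $\mathfrak M$.*

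*Proof.* The measures $\sigma_k=\Omega_g(\nu_k)$ are uniformly tight on $(0,\infty)$, and their masses converge to a positive number. Thus $hM_k(h)=\int h(\lambda+h)^{-1}d\sigma_k$ is uniformly small when $h$ is small. Fix such an $h$. For large $t$, Lemma 3.2 (i) applies to all $k$, and so $\nu_k((t,\infty))$ is uniformly small.

In Lemma 3.2 (ii), choose first $L$ large, then $t$ so small that $L/g'(t)$ is small, and finally $\varepsilon$ with $\hat a_t(\varepsilon)\ge\frac12$. Then $\nu_k((0,\varepsilon])$ is uniformly small. Prokhorov's theorem gives the result. □

**Proposition 3.4.** *Suppose $g(0+)=0$. For $\nu\in\mathfrak M$, let $W(c)$ be the area of the set $\{(t,h)\in(0,\infty)^2: g'(t)M(h)>c\}$. Then*
$$
W(2)\le\int g\,d\nu\le W(1/2).
$$
*In particular, for $g=x^p$, $0<p<1$, and $r=1/(1-p)$,*

$$
(p/2)^r\int_0^\infty M(h)^r\,dh\;\le\;\int x^p\,d\nu\;\le\;(2p)^r\int_0^\infty M(h)^r\,dh . \tag{9}
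$$

*Infinite values are allowed.*

*Proof.* Since $M$ decreases to zero, the set $\{h:g'(t)M(h)>\frac12\}$ is a bounded interval $(0,h_t)$, possibly empty. For every $h>h_t$, Lemma 3.2 (i) gives $g'(t)\nu((t,\infty))\le h$. Hence
$$
\int g\,d\nu=\int_0^\infty g'(t)\,\nu((t,\infty))\,dt\le\int_0^\infty h_t\,dt=W(1/2).
$$

Next we insert $a_t$ in (7) and apply Jensen's inequality to $1-\hat a_t(x)=\int x(x+s)^{-1}d\pi_t(s)$. This gives
$$
g'(t)M(h)\le1+\frac{N(t)}h,\qquad N(t)\equiv\iint\Big(\frac x{x+s}\Big)^2\frac{d\rho(s)}{(s+t)^2}\,d\nu(x).
$$
Thus $g'(t)M(h)>2$ implies $h<N(t)$, and
$$
W(2)\le\int_0^\infty N(t)\,dt\le\iint\frac{x}{x+s}\,\frac{d\rho(s)}s\,d\nu(x)=\int g\,d\nu .
$$
For $g=x^p$ we have $W(c)=(p/c)^r\int M^r\,dh$. □

The last two lemmas of this section allow us to pass to limits.

**Lemma 3.5.** *Let $\nu_k\to\nu$ in $\mathfrak M$, and suppose that $C_c$ is a core for $T_\nu$. Then the Weyl functions satisfy $M_k(h)\to M(h)$ for every $h>0$.*

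*Proof.* For fixed $f\in C_c$ and $a\in\mathcal A$, the two expressions in (7) are continuous functions of $\nu\in\mathfrak M$. The infimum formula gives $\limsup M_k(h)\le M(h)$. By the core property, the supremum for $\nu$ may be taken over $C_c$, and this gives $\liminf M_k(h)\ge M(h)$. □

**Lemma 3.6.** *Under* (R), *$C_c$ is a core for $T_\nu$ for every $\nu\in\mathfrak M$.*

*Proof.* Let $\mathcal C$ be the closure of $C_c$ in the graph norm. By (6), $\mathcal C$ contains every $f\in L^2(\nu)$ which vanishes near $0$. It also contains every $f\in L^2(\nu)$ with $f/x\in L^2(\nu)$. Indeed, for $t\le1$,
$$
|T(f1_{(0,t)})(s)|\le\frac1{1+s}\int_{(0,t)}\frac{|f(x)|}x\,d\nu(x),
$$
and the right side tends to zero in $L^2(\rho)$ as $t\to0$.

Now let $f\in\operatorname{dom}T$ and $F=Tf$. Choose a smooth function $\chi\ge0$ supported in $(1,2)$ with $\int\chi(t)\,dt/t=1$, and put
$$
\omega_\varepsilon(x)=\int\frac{\chi(t/\varepsilon)}{x+t}\,dt .
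$$
Then $0\le1-\omega_\varepsilon\le\min(1,x/\varepsilon)$, so $(1-\omega_\varepsilon)f\in\mathcal C$. Also $\omega_\varepsilon f\to0$ in $L^2(\nu)$ as $\varepsilon\to0$. It remains to show that $T(\omega_\varepsilon f)\to0$ in $L^2(\rho)$.

On $[\delta,\infty)$ this follows from $|T(\omega_\varepsilon f)(s)|\le\|\omega_\varepsilon f\|_{L^1(\nu)}/s$. On $(0,\delta)$ we use partial fractions:
$$
T(\omega_\varepsilon f)(s)=\int\chi(t/\varepsilon)\frac{F(t)-F(s)}{s-t}\,dt
=\mathcal H\big(\chi(\cdot/\varepsilon)F\big)(s)-F(s)\,(\mathcal H\chi)(s/\varepsilon),
$$
where $\mathcal Hu(s)=\mathrm{p.v.}\int u(t)(s-t)^{-1}dt$. By (R), $F\in L^2((0,\delta),s^qds)$. The Hilbert transform $\mathcal H$ is bounded on $L^2(R,|s|^qds)$ for $-1<q<1$ [8], so the first term tends to zero. The function $\mathcal H\chi$ is bounded and vanishes at infinity, so the second term tends to zero by dominated convergence. □

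## §4. Uniqueness

**Lemma 4.1.** *Assume* (U). *If $\kappa$ is a finite signed measure on $(0,\infty)$ and $F(z)=\int(x+z)^{-1}d\kappa(x)$ vanishes on $\operatorname{supp}\rho$, then $\kappa=0$. Consequently every $K_\nu$ is injective, and $\Omega_g$ maps $\mathfrak M$ into $\mathfrak M$.*

*Proof.* For $\operatorname{Re}\zeta>0$, the number $\zeta/(x+\zeta^2)=1/(\zeta+x/\zeta)$ has positive real part. Hence $\zeta F(\zeta^2)$ is a difference of two analytic functions with nonnegative real part, and so is a quotient of bounded analytic functions. Unless it vanishes identically, its zeros satisfy the Blaschke condition $\sum\operatorname{Re}\zeta/(1+|\zeta|^2)<\infty$ [4]. By (U), $F=0$, and therefore $\kappa=0$.

If $Tf=0$ in $L^2(\rho)$, the continuous function $Tf$ vanishes on $\operatorname{supp}\rho$. Taking $d\kappa=f\,d\nu$, we obtain $f=0$. □

**Definition 4.1.** An *equivalence* between $\nu_1,\nu_2\in\mathfrak M$ is a unitary map $U:L^2(\nu_2)\to L^2(\nu_1)$ such that $U\mathbf 1=\mathbf 1$ and $UK_{\nu_2}U^{-1}=K_{\nu_1}$. It is *trivial* if $\nu_1=\nu_2$ and $U=I$.

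Given an equivalence, we use it to identify the two spaces. We obtain one Hilbert space, one vector $\eta=\mathbf 1$ and one operator $K$. Multiplication by $x$ in the two spaces gives two positive injective operators $\Theta_1$ and $\Theta_2$. We put
$$
u_i(s)\equiv(\Theta_i+s)^{-1}\eta,\qquad d(s)\equiv u_2(s)-u_1(s).
$$

**Lemma 4.2.** *For an equivalence the following hold.*

(i) *For every positive self-adjoint $B$, we have $\int B[u_1(s)]\,d\rho=\int B[u_2(s)]\,d\rho$ in $[0,\infty]$.*

(ii) *If* (U) *holds and $d(s)=0$ for $\rho$-almost all $s$, the equivalence is trivial.*

*Proof.* (i) By Definition 3.1, $K[f]=\int\langle f,u_i(s)\rangle^2d\rho$ for every $f$ and for $i=1,2$. If $B$ is bounded and $(e_j)$ is an orthonormal basis, both integrals equal $\sum_jK[B^{1/2}e_j]$. In general, apply this to $\min(B,N)$ and use monotone convergence.

(ii) By continuity, $d$ vanishes on $\operatorname{supp}\rho$. Lemma 4.1 applies to each function $\langle f,d(s)\rangle$, so $d(s)=0$ for all $s>0$. Pairing with $\eta$ shows that $\nu_1$ and $\nu_2$ have the same Stieltjes transform, hence $\nu_1=\nu_2$. Moreover, $U$ fixes the functions $(x+s)^{-1}$, whose span is dense. □

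**Proposition 4.3.** *Under* (U), *every equivalence between two measures of finite energy is trivial.*

*Proof.* By Lemma 4.2 (i), for all $i,j\in\{1,2\}$,

$$
\int\Theta_i[u_j(s)]\,d\rho=\int\Theta_i[u_i(s)]\,d\rho=\iint\frac{x\,d\nu_i(x)}{(x+s)^2}\,d\rho(s)=E(\nu_i)<\infty. \tag{10}
$$

Thus, for $\rho$-almost all $s$, both $u_1(s)$ and $u_2(s)$ lie in both form domains. Since $(\Theta_i+s)u_i=\eta$, we have $(\Theta_i+s)[u_i]=\langle u_i,\eta\rangle$ and
$$
(\Theta_1+s)[d]=(\Theta_1+s)[u_2]-2\langle u_2,\eta\rangle+\langle u_1,\eta\rangle .
$$
Adding the same relation with the indices exchanged, we obtain
$$
(\Theta_1+s)[d]+(\Theta_2+s)[d]=\Theta_1[u_2]-\Theta_1[u_1]+\Theta_2[u_1]-\Theta_2[u_2].
$$
By (10), the integral of the right side is zero. The left side is at least $2s\|d(s)\|^2$. Hence $d=0$ almost everywhere, and Lemma 4.2 (ii) applies. □

For matrices, the integral just considered is the symmetrized divergence of the convex potential $\Theta\mapsto-\eta^Tg(\Theta)\eta$. At infinite energy its four terms are infinite. We then replace $\Theta_i$ by a bounded function of $\Theta_i$ at a scale $t$. This creates an error term, which has a favourable sign after integration over all scales if $p\le1/2$.

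**Proposition 4.4.** *Let $g=x^p$ with $0<p\le1/2$. Every equivalence between two measures in $\mathfrak M$ is trivial.*

*Proof.* Multiplying $g$ by a constant, we may take $d\rho=s^pds$. Put $v(s)=s\,d(s)$ and $V(b)=v(e^b)$. The vectors $su_i(s)$ are bounded. They tend to $0$ as $s\to0$ and to $\eta$ as $s\to\infty$. Their derivatives with respect to $\log s$ are $s\Theta_i(\Theta_i+s)^{-2}\eta$, which are also bounded. Therefore

$$
V\text{ is bounded and Lipschitz, and }V(b)\to0\text{ as }b\to\pm\infty. \tag{11}
$$

Fix $t>0$ and let $B_i=\Theta_i(\Theta_i+t)^{-1}$. By Lemma 4.2 (i),

$$
\int B_i[u_j(s)]\,d\rho=\int\frac{xg'(x)}{x+t}\,d\nu_i(x)<\infty\qquad(i,j=1,2). \tag{12}
$$

Partial fractions give $B_iu_i(s)=(su_i(s)-tu_i(t))/(s-t)$. Hence, at a point $s\ne t$,
$$
\begin{aligned}
B_1[u_2]-B_1[u_1]+B_2[u_1]-B_2[u_2]
&=(B_1+B_2)[d]-2\langle d,B_2u_2-B_1u_1\rangle\\
&=(B_1+B_2)[d]-\frac{2\langle v(s),v(s)-v(t)\rangle}{s(s-t)} .
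\end{aligned}
$$
By (11), the last term is bounded by $C_t/(s(1+s))$, so it is $\rho$-integrable. By (12), the left side has integral zero. Thus

$$
Q(t)\equiv\int(B_1+B_2)[d(s)]\,d\rho=2\int_0^\infty\frac{\langle v(s),v(s)-v(t)\rangle}{s-t}\,s^{p-1}ds . \tag{13}
$$

Put $t=e^b$, $s=e^{b+y}$ and $k(y)=e^{py}/(e^y-1)$. Then $\int|yk(y)|\,dy<\infty$, and (13) becomes
$$
e^{(1-p)b}Q(e^b)=\int_{-\infty}^\infty k(y)\Big(\|V(b+y)-V(b)\|^2+\|V(b+y)\|^2-\|V(b)\|^2\Big)dy .
$$
We integrate over $-N\le b\le N$; by (11), Fubini's theorem applies. Define
$$
D_N(y)=\int_{-N}^N\|V(b+y)-V(b)\|^2db,\qquad
G_N(y)=\int_{-N}^N\big(\|V(b+y)\|^2-\|V(b)\|^2\big)db .
$$
After a shift of the variable $b$, each of $G_N(y)$ and $D_N(y)-D_N(-y)$ is a difference of two integrals over intervals of length $|y|$, adjacent to $N$ and to $-N$. By (11), both quantities are bounded by $C|y|$ uniformly in $N$, and both tend to zero as $N\to\infty$ for fixed $y$. Dominated convergence gives
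$$
\int_{-N}^Ne^{(1-p)b}Q(e^b)\,db=\int_0^\infty\big(k(y)+k(-y)\big)D_N(y)\,dy+o(1).
$$
Now
$$
k(y)+k(-y)=\frac{\sinh\big((p-\frac12)y\big)}{\sinh(y/2)}\le0 ,
$$
while $Q\ge0$ and $D_N\ge0$. Letting $N\to\infty$, we find that $Q(t)=0$ for almost all $t$. Since $B_1$ is injective, (13) gives $d=0$ almost everywhere, and Lemma 4.2 (ii) applies. □

Condition (U) cannot be weakened.

**Lemma 4.5.** *If* (U) *fails, there are distinct $\nu_+,\nu_-\in\mathfrak M$ of finite energy, with $K_{\nu_\pm}$ of trace class, such that $\Omega_g(\nu_+)=\Omega_g(\nu_-)$.*

*Proof.* Now $\rho=\sum\rho_k\delta_{s_k}$, and the points $\sqrt{s_k}$ are the zeros of a Blaschke product $\mathcal B$ in the right half-plane. We take $\mathcal B$ real on the positive axis. On the plane cut along $(-\infty,0]$, put
$$
F(z)=\mathcal B(\sqrt z)^2\exp(-z^{1/4}-z^{-1/4}).
$$
This function extends continuously to both edges of the cut, and
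$$
|F(z)|\le\exp\big(-(|z|^{1/4}+|z|^{-1/4})/\sqrt2\big).
$$
By Cauchy's formula, $F(z)=\int_0^\infty w(x)(x+z)^{-1}dx$ with $w(x)=-\pi^{-1}\operatorname{Im}F(-x+i0)$. Here $w\neq0$, and $\int w\,dx=\lim_{z\to+\infty}zF(z)=0$.

Let $\nu_\pm$ be the positive and negative parts of $w\,dx$. They have equal masses and finite moments of all real orders. Since $g'(x)\le g'(1)\max(1,x^{-2})$, their energies and the traces $\int g'\,d\nu_\pm$ of $K_{\nu_\pm}$ are finite.

The Stieltjes transforms of $\nu_\pm$ agree at every $s_k$, and so do their first derivatives. Hence the system consisting of $\mathbf 1$ and the functions $f_k=(x+s_k)^{-1}$ has the same Gram matrix in $L^2(\nu_+)$ and in $L^2(\nu_-)$. The resulting isometry between the closed spans fixes $\mathbf 1$ and intertwines the operators $K_{\nu_\pm}=\sum\rho_k\langle\cdot,f_k\rangle f_k$. So the spectral measures coincide. □

We arrive at the first of our main results.

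**Theorem 4.6.** *Let $g\in\mathfrak G$.*

(i) *The map $\Omega_g$ is injective on the measures of finite energy if and only if* (U) *holds. In that case $\mathbf 1$ is a cyclic vector of $K_\nu$ whenever $E(\nu)<\infty$.*

(ii) *If $g=x^p$ with $0<p\le1/2$, then $\Omega_g$ is injective on $\mathfrak M$, and $\mathbf 1$ is cyclic for every $K_\nu$.*

*Proof.* The necessity of (U) is Lemma 4.5. For the other assertions we use Proposition 4.3 in case (i) and Proposition 4.4 in case (ii).

Let $P$ be the orthogonal projection onto the cyclic subspace of $\mathbf 1$ for $K_\nu$. Then $2P-I$ is an equivalence of $\nu$ with itself. It is trivial, so $P=I$. If now $\Omega_g(\nu_1)=\Omega_g(\nu_2)$, the spectral theorem for operators with a cyclic vector provides an equivalence between $\nu_1$ and $\nu_2$. It is trivial as well. □

## §5. Solution of the Inverse Spectral Problem

**Theorem 5.1.** *Let $g\in\mathfrak G$.*

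(i) *If* (S) *holds, every $\sigma\in\mathfrak M$ carried by a bounded interval $(0,L]$ equals $\Omega_g(\nu)$ for some $\nu\in\mathfrak M$ with $\|K_\nu\|\le L$. If* (S) *fails, $\delta_\lambda$ is not in the range of $\Omega_g$ for $\lambda\ge g'(0+)$.*

(ii) *If* (R) *holds, $\Omega_g:\mathfrak M\to\mathfrak M$ is continuous, proper and surjective.*

*Proof.* Assume (S). A finitely supported $\sigma\in\mathfrak M$ is the spectral measure of a positive definite matrix $A$ at a cyclic vector $\eta$. Take $\Theta$ from Proposition 2.3, and let $\nu$ be its spectral measure at $\eta$. Then $(K_\nu,\mathbf 1)$ is unitarily equivalent to $(A,\eta)$, so $\Omega_g(\nu)=\sigma$.

For general $\sigma\in\mathfrak M$, choose finitely supported $\sigma_k\to\sigma$ and the corresponding measures $\nu_k$. By Corollary 3.3 we may assume that $\nu_k\to\nu\in\mathfrak M$. If $C_c$ is a core for $T_\nu$, Lemma 3.5 shows that $\Omega_g(\nu)$ and $\sigma$ have the same Stieltjes transform, so they are equal.

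(i) We choose the $\sigma_k$ on $(0,L]$. Then $\|K_{\nu_k}\|\le L$, and in the limit $\|T_\nu f\|^2\le L\|f\|^2$ for $f\in C_c$. Since $T_\nu$ is closed, it is bounded and $\|K_\nu\|\le L$. In particular $C_c$ is a core.

For the second assertion, suppose $\Omega_g(\nu)=\delta_\lambda$. Then $K_\nu\mathbf 1=\lambda\mathbf 1$. Testing against $C_c$ gives $\int g[x,y]\,d\nu(y)=\lambda$ for $\nu$-almost all $x$. Since $g[x,y]$ decreases strictly in $x$, the measure $\nu$ is a unit point mass $\delta_x$. Hence $\lambda=g'(x)<g'(0+)$.

(ii) By Lemma 4.1, $\Omega_g$ maps into $\mathfrak M$. Lemma 3.6 supplies the core property, so the map is surjective.

Let $\nu_k\to\nu$. The masses converge, and by Lemma 3.5 so do the Weyl functions. The constants and the functions $(\lambda+h)^{-1}$ span a dense subspace of $C[0,\infty]$. Hence $\Omega_g(\nu_k)\to\Omega_g(\nu)$ weakly on $[0,\infty]$. The limit has no mass at the endpoints, so the convergence holds in $\mathfrak M$. Properness now follows from Corollary 3.3. □

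The main theorem combines existence and uniqueness.

**Theorem 5.2.** *Let $g\in\mathfrak G$.*

(i) *Suppose that $xg'(x)$ is bounded on $[1,\infty)$. Then $\Omega_g$ is a bijection from $\{\nu\in\mathfrak M:K_\nu\text{ is bounded}\}$ onto the set of measures in $\mathfrak M$ with bounded support if and only if* (U) *and* (S) *hold. This includes $g=-x^{-p}$ for all $0<p<1$.*

(ii) *The map $\Omega_g$ is a homeomorphism of $\mathfrak M$ if* (R) *holds and $xg'(x)$ is bounded on $(0,\infty)$, in particular for $g=\log x$. It is also a homeomorphism for $g=x^p$ with $0<p\le1/2$.*

(iii) *For $g=x^p$ with $0<p<1$, $\Omega_g$ is a bijection*
$$
\Big\{\nu\in\mathfrak M:\int x^pd\nu<\infty\Big\}\longrightarrow
\Big\{\sigma\in\mathfrak M:\int_0^\infty\Big(\int\frac{d\sigma(\lambda)}{\lambda+h}\Big)^{\frac1{1-p}}dh<\infty\Big\}.
$$
*A measure in the second set has no other preimage in $\mathfrak M$, and the two integrals satisfy* (9).

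*Proof.* (i) Let $K_\nu$ be bounded. Testing its form on the indicator function of $(0,t]$ gives $g'(t)\nu((0,t])\le\|K_\nu\|$. For $t/2<x\le t$ we have $xg'(x)\le2tg'(t)$. Summing over $t=1,\frac12,\frac14,\dots$, we obtain
$$
\int_{(0,1]}xg'(x)\,d\nu\le4\|K_\nu\|.
$$
Thus $\nu$ has finite energy. Sufficiency follows from Lemma 4.1 and Theorems 4.6 (i) and 5.1 (i). Necessity follows from Lemma 4.5 and Theorem 5.1 (i).

(ii) If $xg'$ is bounded, every measure has finite energy. So in both cases $\Omega_g$ is injective by Theorem 4.6. By Theorem 5.1 (ii), it is a continuous proper bijection of a metrizable space, and hence a homeomorphism.

(iii) Here (R) holds and $E(\nu)=p\int x^pd\nu$. By (9), the first set is the full preimage of the second. Theorems 4.6 (i) and 5.1 (ii) complete the proof. □

Loewner operators of powers therefore realize every simple positive spectrum, including the singular continuous and unbounded ones.

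**Corollary 5.3.** *Let $g=x^p$, $0<p<1$. Every positive injective self-adjoint operator with a cyclic vector is unitarily equivalent to $K_\nu$ for some $\nu\in\mathfrak M$.*

*Proof.* The operator is multiplication by $\lambda$ in $L^2(\sigma)$ for some $\sigma\in\mathfrak M$. We may replace $\sigma$ by the equivalent measure $\lambda(1+\lambda)^{-1}d\sigma$. Its Stieltjes transform is at most $C/(1+h)$, so Theorem 5.2 (iii) gives a preimage $\nu$ of finite energy. By Theorem 4.6, $\mathbf 1$ is cyclic for $K_\nu$. □

We also obtain a theorem of Borg type.

**Corollary 5.4.** *Assume* (U). *Within the class $\int(1+x)g'(x)\,d\nu<\infty$, a measure $\nu\in\mathfrak M$ is determined by the eigenvalues, with multiplicities, of the two operators in $L^2(\nu)$ with kernels $g[x,y]$ and $g[x,y]+1$.*

*Proof.* The operators $K_\nu$ and $K_\nu'=K_\nu+\langle\cdot,\mathbf 1\rangle\mathbf 1$ are of trace class, and
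$$
1+M(h)=\frac{\det(I+K_\nu'/h)}{\det(I+K_\nu/h)}.
$$
So the eigenvalues determine $\Omega_g(\nu)$, and Theorem 4.6 (i) applies. □

Finally, we apply Theorem 4.6 to two kernels of random matrix theory.

**Corollary 5.5.** (i) *A bounded weight $w\ge0$ on $(0,\infty)$ is determined almost everywhere, among such weights, by the spectral measure at the vector $\mathrm{Ai}$ of the operator in $L^2(w\,dx)$ with kernel*
$$
\frac{\mathrm{Ai}(x)\mathrm{Ai}'(y)-\mathrm{Ai}'(x)\mathrm{Ai}(y)}{x-y}.
$$

(ii) *Let $0<\ell<\pi$. A finite measure $\kappa$ on $(0,\ell)$ is determined, among such measures, by the spectral measure at the vector $\sin x/x$ of the operator in $L^2(\kappa)$ with kernel $\sin(x-y)/(x-y)$.*

*Proof.* (i) The kernel equals $\mathrm{Ai}(x)\mathrm{Ai}(y)g[x,y]$ with $g=-\mathrm{Ai}'/\mathrm{Ai}$. By the Hadamard product of the Airy function, $g\in\mathfrak G$ and $\rho=\sum\delta_{s_k}$, where the $-s_k$ are the zeros of $\mathrm{Ai}$. Since $s_k$ has the order $k^{2/3}$, (U) holds. Division by $\mathrm{Ai}$ takes the operator and the vector to $K_\nu$ and $\mathbf 1$, where $d\nu=\mathrm{Ai}^2w\,dx$. This measure has finite energy, so Theorem 4.6 (i) applies.

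(ii) Put $X=\ell/x-1$ and $Y=\ell/y-1$. The partial fraction expansion of the cotangent gives
$$
\frac{\sin(x-y)}{x-y}=\frac{\sin x}x\,\frac{\sin y}y\,\big(1+g[X,Y]\big),\qquad
\rho=\sum_{k\in\mathbb Z\setminus\{0\}}\Big(\frac\ell{k\pi}\Big)^2\delta_{1-\ell/(k\pi)} .
$$
The support of $\rho$ accumulates at $1$, so (U) holds. Also $Xg'(X)$ is bounded. Let $\nu$ be the image of $(\sin x/x)^2d\kappa$ under $x\mapsto X$. The operator and the vector are unitarily equivalent to $K_\nu+\langle\cdot,\mathbf 1\rangle\mathbf 1$ and $\mathbf 1$. The Stieltjes transform of the given spectral measure is therefore $M/(1+M)$. It determines $M$, and hence $\nu$ by Theorem 4.6 (i). □

**Remark 5.1.** For $1/2<p<1$, Theorem 5.1 shows that $\Omega_{x^p}$ maps $\mathfrak M$ onto $\mathfrak M$. We have not proved injectivity on the measures with infinite $p$-th moment. A different choice of vector does give a bijection onto all of $\mathfrak M$ for every $0<p<1$. The function $x^p/(1+x^p)$ satisfies the first hypothesis of Theorem 5.2 (ii), and its Loewner kernel is that of $x^p$ divided by $(1+x^p)(1+y^p)$. Hence, for the kernel $(x^p-y^p)/(x-y)$, the spectral measure at the vector $1+x^p$ gives a bijection from $\{\nu\in\mathfrak M:\int x^{2p}d\nu<\infty\}$ onto $\mathfrak M$.
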